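# Regime-Blind Conformal Calibration: Coverage in Every Persistent Hidden Markov Regime and Its Asymptotic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast interval can hold its stated level overall and still fail in regimes that are never observed. The guarantee available for weighting by estimated regime probabilities degrades when regimes overlap. We show that the regimes need not be estimated. Suppose that they form a stationary ergodic Markov chain whose transitions do not depend on the data, and that each lasts at least $L$ periods on average. Nothing is assumed about the data given the regimes. We construct a controller that sees only its own past misses and brings long-run coverage in every regime within $\delta$ of $1-\alpha$. Its price, the mean squared change it makes to the level of a perfectly calibrated forecaster, is $(1+o(1))\alpha(1-\alpha)\Lambda/L$. Here $\Lambda=\log(1/(L\delta^2))$ and $L\to\infty$ with $\log\log L\ll\Lambda\ll L$. No controller does better, even in the constant. For a known, finite and sufficiently persistent chain, long-run coverage can be made exact in every regime, and we again find the asymptotically optimal price. When width is a bounded convex function of the level with positive curvature, long-run coverage of at least $1-\alpha$ in every regime costs an excess width of exact order $(\log L)/L$.

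## 1. Introduction

Users of economic forecast intervals need the stated level to hold in contractions as well as expansions. Such regimes are usually modeled as a hidden Markov chain (Hamilton, 1989). They are not observed, their distributions overlap, and the series drifts within them.

Oancea (2026) addresses this setting with Dynamic Regime-Aware Conformal Prediction (DRACP), which combines regime-similarity weights with online control of the significance level. Its regime-conditional bound assumes exchangeability within regimes. The bound contains an overlap term that grows as a regime becomes rare and that remains under perfect estimation (Proposition 3 and Remark 5 there). This leaves open whether coverage in overlapping hidden regimes can be guaranteed, and how much width it requires.

This paper answers both questions for coverage averaged over dates, when the regimes are exogenous, Markov and persistent. Section 3 introduces Regime-Blind Conformal Calibration (RBCC), a controller that can be placed on top of any forecaster. Its guarantee allows arbitrary overlap, arbitrarily many and arbitrarily rare regimes, and any covariate shift, drift or serial dependence.

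Section 4 shows that the coverage gap can be made exponentially small in the product of the price paid and the regime duration $L$. It also proves matching lower bounds, as $L\to\infty$, for all controllers, including nonlinear and randomized ones. For a bounded convex width function with positive curvature, long-run coverage of at least $1-\alpha$ in every regime costs an excess width of order $(\log L)/L$. The telescoping argument for adaptive conformal inference gives order $L^{-1/2}$. Even the true conditional quantiles, used at a fixed level, require order at least $(L\log L)^{-1/2}$. Section 5 discusses the scope of these results.

## 2. Related work

### 2.1 Conditional coverage and latent regimes

Informative distribution-free coverage conditional on continuous covariates is impossible (Barber et al., 2021). Coverage on groups is attainable online when membership is observed (Bastani et al., 2022). For latent regimes, Oancea (2026) uses posterior similarity weights, and Sun and Yu (2025) run one controller for each predicted state. Both work through an estimate of the regime. El Halabi and Brandt (2026) and Lu et al. (2026) evaluate adaptive procedures on regime-switching series. We know of no earlier result that determines the price of coverage conditional on a hidden state.

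### 2.2 Online adaptation and its cost

Adaptive conformal inference (ACI; Gibbs and Candès, 2021) sets
$$\alpha_{t+1}=\alpha_t+\gamma\big(\alpha-\mathbf 1\{Y_t\notin C_t\}\big).$$
Telescoping over each visit to a regime gives a gap of order $1/(\gamma L)$, while the fluctuations of $\alpha_t$ cost order $\gamma$. Gibbs and Candès also bound the mean squared conditional coverage error when scores are independent given a hidden chain. Later procedures give guarantees on time windows, at rates polynomial in the window length (Bhatnagar et al., 2023; Gibbs and Candès, 2024). Angelopoulos et al. (2023) develop the control-theoretic view.

Gui et al. (2026) and Liu (2026) determine the cost, on independent data, of constraining the total number of misses on every data sequence. We follow them in requiring validity in the worst case and measuring cost in a favorable case. We also use the truncation device of Gui et al. and Liu's decomposition of excess width. Their constraints concern an observable count, whereas the number of misses in a hidden regime cannot be observed.

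### 2.3 Noise shaping and feedback limits

RBCC has the form of a sigma-delta quantizer. Güntürk (2003) proved that such quantizers can be exponentially accurate for band-limited signals. Placing the zeros of a filter at the modes of a disturbance is the internal model principle (Francis and Wonham, 1976). The eigenvalue product in Theorem 3 is the one that governs linear stabilization under a power constraint (Braslavsky et al., 2007). Our lower bounds use the splitting of posteriors from Aumann and Maschler (1995).

## 3. Regime-blind conformal calibration

At date $t$ a base forecaster supplies nested sets $C_t(u)$, $u\in[0,1]$. It may be DRACP or any other causal procedure. We encode the outcome by a p-value $U_t\in(0,1]$ such that $Y_t\notin C_t(u)$ exactly when $U_t\le u$. Thus $C_t(0)$ always covers and $C_t(1)$ never does.

A *controller* chooses $\alpha_t\in[0,1]$ from $U_1,\dots,U_{t-1}$ and an independent random seed, and issues $C_t(\alpha_t)$. Fix $\alpha\in(0,1)$ and write
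$$e_t=\mathbf 1\{U_t\le\alpha_t\}-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad \underline\alpha=\min\{\alpha,1-\alpha\}.$$

A *filter with budget* $a$ is a power series $\Phi$ with real coefficients such that $\Phi(0)=1$, $|\Phi|\le e^a$ on the open unit disc, and
$$(1-z)(\Phi(z)-1)=\sum_{j\ge1}k_jz^j,\qquad V:=\sum_{j\ge1}|k_j|<\infty .$$
Put $G(z)=(1-z)\Phi(z)=\sum_{j\ge0}g_jz^j$. Choose $\gamma>0$ and $B\ge4$ with
$$(B+1)(V+\gamma)\le\underline\alpha. \tag{1}$$

> **Algorithm: RBCC at date $t$**, with $v_s=0$ for $s\le0$.
>
> 1. Propose $\tilde\alpha_t=\alpha-\gamma v_{t-1}+\sum_{j\ge1}k_jv_{t-j}$.
> 2. If $v_{t-1}>B$, set $\alpha_t=0$. If $v_{t-1}<-B$, set $\alpha_t=1$. These dates are called *guarded*. Otherwise set $\alpha_t=\tilde\alpha_t$.
> 3. Issue $C_t(\alpha_t)$ and update $v_t=(1-\gamma)v_{t-1}+\mathbf 1\{U_t\le\alpha_t\}-\tilde\alpha_t$.

With $\Phi\equiv1$ the proposal follows the ACI recursion. We use two other filters. The first needs no knowledge of the regimes:
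$$\Phi_a(z)=\exp\Big(-\frac{2az}{1-z}\Big).$$
It has budget $a$, since $\operatorname{Re}(z/(1-z))\ge-1/2$ on the disc.

The second is for a known finite transition matrix $Q$ that is irreducible, aperiodic and invertible. Write its minimal polynomial as $(z-1)\prod_i(z-\lambda_i)$ and set
$$\Phi_Q(z)=\prod_i\frac{1-z/\lambda_i}{1-\bar\lambda_iz},\qquad a(Q)=\sum_i\log\frac1{|\lambda_i|}.$$
Its modulus on the unit circle is $e^{a(Q)}$, so it has budget $a(Q)$.

The algorithm writes the errors as $e_t=\sum_jg_jv_{t-j}$ with $v$ bounded. The indicator of a regime jumps, so filtering cannot cancel it path by path. But $v_s$ is fixed before any later jump occurs. Its covariance with a future regime therefore depends only on the conditional probabilities given by $Q^j$. It is enough to make $\sum_jg_jQ^j=G(Q)$ small.

## 4. Theoretical properties

We first establish coverage and then determine its price. All proofs are in Appendix A.

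**Assumption 1 (Exogenous Markov regimes).** The process $(R_t,U_t)_{t\ge1}$ is adapted to a filtration $(\mathcal F_t)$ that contains the seed. The regimes $R_t$ form a stationary ergodic Markov chain on a measurable space, with law $\mu$ and kernel $Q$, and
$$\mathbb P(R_{t+1}\in A\mid\mathcal F_t)=Q(R_t,A).$$

We call such a process an *environment*. The variable $U_t$ may depend in any way on the date, the current regime and the entire past.

Let $\mathcal Q_L$ be the class of kernels $(1-1/L)I+P/L$, where $P$ is any Markov kernel. For a finite chain, membership means that every regime has mean duration at least $L$. The class also contains break models in which a new parameter is drawn at every break. For a set of regimes $A$ with $\mu(A)>0$, define the gap
$$\Delta_T(A)=\frac1T\sum_{t\le T}\mathbb P\big(Y_t\notin C_t(\alpha_t)\mid R_t\in A\big)-\alpha .$$
A controller is *$\delta$-reliable* on a class of kernels if $\limsup_T|\Delta_T(A)|\le\delta$ for every environment with kernel in the class and every such $A$. It is *safe* if instead $\limsup_T\Delta_T(A)\le0$.

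**Theorem 1 (Coverage in every hidden regime).** *Under Assumption 1 and (1), RBCC satisfies, for every $T$ and every $A$ with $\mu(A)>0$,*
$$|\Delta_T(A)|\le(B+1)\big(\|G(Q)\|+r_T\big),\qquad r_T=\sum_j|g_j|\min\{j/T,1\}\to0,$$
*where $\|\cdot\|$ is the operator norm on $L^1(\mu)$. Almost surely,*
$$\limsup_{T\to\infty}\frac{\big|\sum_{t\le T}e_t\mathbf 1\{R_t\in A\}\big|}{\sum_{t\le T}\mathbf 1\{R_t\in A\}}\le(B+1)\|G(Q)\|.$$

*(a) For $\Phi_a$ we have $V\le82ae^a$ and $r_T=O(T^{-1/4})$. For all $L\ge1$ and $Q\in\mathcal Q_L$,*
$$\|G(Q)\|\le e^{2a}(82a+2/L)\,e^{-aL}.$$

*(b) For $\Phi_Q$ we have $G(Q)=0$ and $r_T=O(1/T)$. If $Q$ has $K$ states and exit probabilities at most $\varepsilon\le1/4$, then $V\le K4^K\varepsilon$, so (1) can be met for small $\varepsilon$.*

Coverage alone could be obtained by issuing the empty set with probability $\alpha$ and the whole space otherwise. The remaining results concern efficiency. The first shows that RBCC preserves the conditional accuracy of an imperfect base forecaster, up to a constant factor and a term of order $a$.

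**Proposition 1 (Arbitrary base forecaster).** *There are $a_0,C>0$, depending only on $\alpha$, with the following property. Use $\Phi_a$ with $a\le a_0$, $\gamma=a$ and $B+1=\underline\alpha/(100a)$. Then RBCC is $Ce^{-aL}$-reliable on $\mathcal Q_L$ for every $L\ge1/a$. Moreover, let $(U_t)$ be adapted to any filtration $(\mathcal G_t)$, and put $b_t=\sup_{u\in[0,1]}|\mathbb P(U_t\le u\mid\mathcal G_{t-1})-u|$. For every $T$,*
$$\frac1T\sum_{t\le T}\mathbb E\big[\mathbb E(e_t\mid\mathcal G_{t-1})^2\big]\le C\Big(a+\frac1T\sum_{t\le T}\mathbb Eb_t^2\Big).$$

To isolate the price of the guarantee, suppose that the base forecaster is perfectly calibrated, so that the $U_t$ are independent and uniform. This holds whenever it uses the true continuous law of $Y_t$ given the observed past.

Call a bounded measurable loss $J:[0,1]\to[0,\infty)$ *regular* if two conditions hold. First, $J(u)=(\kappa+o(1))(u-\alpha)^2$ near $\alpha$, with $\kappa>0$. Second, $J$ is bounded away from zero outside each neighborhood of $\alpha$. One example is $(u-\alpha)^2$. Another is the excess Winkler score for symmetric errors with a continuous positive density on a bounded interval. The *price* of a controller is
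$$D=\limsup_T\frac1T\sum_{t\le T}\mathbb EJ(\alpha_t)\qquad\text{for independent uniform }U_t .$$

**Theorem 2 (Price under unknown regime dynamics).** *Let $J$ be regular. Let $L\to\infty$, and let $\delta=\delta_L$ be such that $\Lambda=\log(1/(L\delta^2))$ satisfies $\Lambda/\log\log L\to\infty$ and $\Lambda/L\to0$. The infimum of $D$ over controllers that are $\delta$-reliable on $\mathcal Q_L$ is*
$$(1+o(1))\,\kappa\,\alpha(1-\alpha)\,\frac1L\log\frac1{L\delta^2}.$$
*RBCC attains this value. If reliability is required only for chains with a fixed number $K\ge3$ of regimes, the lower bound holds with an extra factor $\cos(\pi/K)$.*

**Theorem 3 (Price of exact coverage under known dynamics).** *Let $J$ be regular and fix $K\ge2$. Let $Q$ be an irreducible $K$-state transition matrix whose largest exit probability tends to zero. The infimum of $D$ over controllers that are $0$-reliable on $\{Q\}$ is*
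$$(2+o(1))\,\kappa\,\alpha(1-\alpha)\,a(Q),$$
*and RBCC attains this value. If the eigenvalues of $Q$ are distinct, then $a(Q)=-\log|\det Q|=(1+o(1))\sum_r1/L_r$, where $L_r$ is the mean duration of regime $r$.*

**Theorem 4 (Width needed for nominal coverage in every regime).** *Suppose that $C_t(u)$ has width $W(u)$, where $W$ is bounded and convex on $[0,1]$, twice differentiable at $\alpha$, and $W'(\alpha)<0<W''(\alpha)$. Among controllers that are safe on $\mathcal Q_L$, the infimum of $\limsup_TT^{-1}\sum_{t\le T}\mathbb EW(\alpha_t)$ for independent uniform $U_t$ is*
$$W(\alpha)+(1+o(1))\,\frac{W''(\alpha)\,\alpha(1-\alpha)}2\,\frac{\log L}L\qquad(L\to\infty).$$

**Remark 1 (Better forecasts do not replace feedback).** The lower bounds use environments in which the base forecaster is perfectly calibrated. Even then, a constant level $\alpha-\delta_0$ is safe on $\mathcal Q_L$, for large $L$, only if $\delta_0\ge c_\alpha(L\log L)^{-1/2}$.

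**Remark 2 (Exactness needs knowledge of the dynamics).** A controller that is $0$-reliable on all of $\mathcal Q_L$ has a price bounded away from zero, uniformly in $L$.

## 5. Discussion

### 5.1 Implications

Regime modeling and regime coverage can be handled separately. A good regime model reduces the error $b_t$ in Proposition 1, while the controller supplies coverage whether or not that model is right. The filter $\Phi_a$ does not depend on $L$. A forecaster can fix an acceptable price, and each chain then receives the guarantee that its persistence allows.

Theorem 1 also applies at forecast horizon $h<L$. One runs $h$ interleaved copies of RBCC, each of which receives its feedback in time. Each copy faces the kernel $Q^h$, which lies in $\mathcal Q_{L/h}$ because $(1-1/L)^h\ge1-h/L$.

### 5.2 Limitations

The guarantee averages over dates, unlike the single-date statement in Oancea (2026). It does not cover transition probabilities that vary with time or respond to the data. Guarded dates produce trivial sets. They are rare for a calibrated base forecaster, but they are the reason for assuming bounded losses and widths. The lower bounds concern controllers that choose from the given nested family.

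The optimality results are asymptotic in $L$, and the explicit constants in Theorem 1 are too large to be informative for monthly business-cycle data. No empirical evaluation is reported.

## 6. Conclusion

For exogenous and persistent Markov regimes, overlap does not prevent long-run regime-conditional coverage. Feedback on past misses achieves it without assumptions on the data within regimes. As the duration grows, and in the range of Theorem 2, the optimal price is proportional to $L^{-1}\log(1/(L\delta^2))$. The price for data-dependent switching, and good filters for short regimes, remain to be determined.

## Appendix A. Proofs

We prove the results in the order stated. Lemmas 1–4 analyze RBCC. Lemmas 5–8 attach an analytic function to an arbitrary controller and show that reliability forces it to be small on a disc. For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of the coefficient sequence.

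### A.1 Coverage

**Lemma 1.** *For every data sequence and every $t$,*
$$|v_t|\le B+1,\qquad|\tilde\alpha_t-\alpha|\le(B+1)(V+\gamma),\qquad e_t=\sum_{j\ge0}g_jv_{t-j}.$$

*Proof.* Suppose that $|v_s|\le B+1$ for $s<t$. The second bound follows, and (1) gives $\tilde\alpha_t\in[0,1]$. If $|v_{t-1}|\le B$, then $|v_t|\le B+1$. If $v_{t-1}>B$, there is no miss and $v_t\in[-1,v_{t-1}]$. If $v_{t-1}<-B$, there is a miss and $v_t\in[v_{t-1},1]$. Finally, steps 1 and 3 give $e_t=v_t-v_{t-1}+\sum_jk_jv_{t-j}$. ∎

**Lemma 2.** *For every $c>0$, the filter $\Phi_c$ has $V\le82ce^c$. For all integers $N\ge1$,*
$$\sum_{N\le j<2N}|k_{j+1}|\le12ce^c(cN)^{-1/4}. \tag{2}$$

*Proof.* Write $\Phi_c=\sum s_jz^j$ and $\Phi_c/(1-z)=\sum l_jz^j$. The equation $\Phi_c'=-2c\Phi_c/(1-z)^2$ gives, for $j\ge1$,
$$s_j=-\frac{2c}j\sum_{i<j}l_i,\qquad k_{j+1}=s_{j+1}-s_j=-\frac{2c}{j+1}\Big(l_j-\frac1j\sum_{i<j}l_i\Big). \tag{3}$$
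On $|z|=r<1$, put $y=2c(1-r^2)$. Then $|\Phi_c|^2=\exp(2c-y/|1-z|^2)$. Since $e^{-x}\le1/(1+x)$, Parseval's identity gives
$$\sum_jl_j^2r^{2j}\le\frac1{2\pi}\int_0^{2\pi}\frac{e^{2c}\,d\theta}{|1-re^{i\theta}|^2+y}=\frac{e^{2c}}{\sqrt{((1-r)^2+y)((1+r)^2+y)}}\le e^{2c}\min\Big\{\frac1{1-r^2},\frac1{\sqrt y}\Big\}.$$
Take $r^2=1-1/N$, so that $r^{2j}\ge1/e$ for $j<N$. By Cauchy–Schwarz,
$$\frac1N\sum_{j<N}|l_j|\le2e^c\min\{1,(cN)^{-1/4}\}.$$
Substitution in (3) proves (2), and also gives $|s_j|\le4ce^c$ for $j\ge1$. Hence $|l_j-l_i|\le4ce^c(j-i)$, and (3) yields $|k_{j+1}|\le4c^2e^c$.

Use this last bound for $1\le j<1/c$, and (2) on the blocks $N=2^i\lceil1/c\rceil$. Together with $|k_1|=2c$, this gives
$$V\le\big(2+4+12/(1-2^{-1/4})\big)ce^c\le82ce^c.\qquad∎$$

**Proof of Theorem 1.** Since $v_s$ is $\mathcal F_s$-measurable, Assumption 1 gives $\mathbb E[v_s\mathbf 1_A(R_{s+j})]=\mathbb E[v_s\,Q^j\mathbf 1_A(R_s)]$. By Lemma 1,
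$$T\mu(A)\Delta_T(A)=\sum_{s=1}^T\mathbb E\Big[v_s\sum_{j\le T-s}g_j\,Q^j\mathbf 1_A(R_s)\Big].$$
The kernel $Q$ is a contraction on $L^1(\mu)$, so the $s$th term has modulus at most
$$(B+1)\mu(A)\Big(\|G(Q)\|+\sum_{j>T-s}|g_j|\Big).$$
Summing over $s$ proves the first bound.

For fixed $j\ge1$, the variables $v_s(\mathbf 1_A(R_{s+j})-Q^j\mathbf 1_A(R_s))$ are bounded martingale differences along each residue class of $s$ modulo $j$. Their averages tend to zero almost surely. Since $\sum|g_j|<\infty$, dominated convergence gives
$$\frac1T\sum_{t\le T}e_t\mathbf 1_A(R_t)-\frac1T\sum_{s\le T}v_s\,G(Q)\mathbf 1_A(R_s)\to0\quad\text{a.s.}$$
The ergodic theorem, applied to $|G(Q)\mathbf 1_A|$ and to $\mathbf 1_A$, proves the second bound.

(a) The claims about $V$ and $r_T$ follow from Lemma 2. Put $G_c=(1-z)\Phi_c$ and $\varepsilon=1/L$. From $\Phi_c(z)=\exp(2c-2c/(1-z))$ we obtain
$$G_a(1-\varepsilon+\varepsilon u)=\varepsilon\,e^{2a-2aL}\,G_{aL}(u).$$
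Write $Q=(1-\varepsilon)I+\varepsilon P$. The kernel $P$ preserves $\mu$, so it is a contraction on $L^1(\mu)$. Absolute convergence allows us to substitute $P$ for $u$. The bound follows from $\|G_{aL}\|_1\le2+82aLe^{aL}$.

(b) Here $G$ is the minimal polynomial of $Q$ times a function analytic on a neighborhood of the closed disc. Thus $G(Q)=0$ and the $g_j$ decay geometrically.

Gershgorin's theorem gives $|1-\lambda_i|\le2\varepsilon$, so $|\lambda_i|\ge1/2$. Each factor $f$ of $\Phi_Q$ satisfies
$$f-1=-\frac{1-|\lambda|^2}\lambda\,\frac z{1-\bar\lambda z},\qquad\|f-1\|_1\le3,\qquad\|(1-z)(f-1)\|_1\le6|1-\lambda|.$$
Telescoping the product of at most $K-1$ factors gives $V\le12\varepsilon(K-1)4^{K-2}\le K4^K\varepsilon$. ∎

### A.2 Efficiency of RBCC

Write $\|x\|_T^2=T^{-1}\sum_{t\le T}\mathbb Ex_t^2$. Let $\varphi_T$ be the expected fraction of guarded dates up to $T$, and let $b_t$ be as in Proposition 1.

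**Lemma 3.** *For any filter with budget $a\le1$,*
$$\varphi_T\le\frac6\gamma e^{-\gamma B^2/8}+\frac{4\|b\|_T^2}{(\gamma B)^2},\qquad\|\tilde\alpha-\alpha\|_T\le\bar\sigma\Big(\frac{2e^{2a}}{2-\gamma}-1\Big)^{1/2}+4\|b\|_T+4\sqrt{\varphi_T}.$$
*One may always take $\bar\sigma=1/2$. If $b\equiv0$, one may take $\bar\sigma^2=\sigma^2+(B+1)(V+\gamma)$.*

*Proof.* Let $p_t=\mathbb P(U_t\le\tilde\alpha_t\mid\mathcal G_{t-1})$ and $n_t=\mathbf 1\{U_t\le\tilde\alpha_t\}-p_t$. Decompose
$$\xi_t:=\mathbf 1\{U_t\le\alpha_t\}-\tilde\alpha_t=n_t+(p_t-\tilde\alpha_t)+\chi_t .$$
The $n_t$ are martingale differences with conditional range of length at most one, and $\mathbb En_t^2\le\bar\sigma^2$ by Lemma 1. The middle term has modulus at most $b_t$. The term $\chi_t$ vanishes on unguarded dates and satisfies $|\chi_t|\le1$ and $\chi_tv_{t-1}\le0$.

Let $w_t=(1-\gamma)w_{t-1}+b_t$ with $w_0=0$, and put $y_t=|v_t|-w_t$. With the convention $\operatorname{sgn}0=1$, step 3 gives
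$$y_t\le\max\{1,\ (1-\gamma)y_{t-1}+\operatorname{sgn}(v_{t-1})\,n_t\}.$$
For $\theta>0$, Hoeffding's lemma and Jensen's inequality show that $M_t=\mathbb Ee^{\theta y_t}$ satisfies
$$M_t\le e^\theta+e^{\theta^2/8}M_{t-1}^{1-\gamma}.$$
Let $M=(2/\gamma)\exp(1+\theta+\theta^2/(8\gamma))$. Condition (1) implies $\gamma\le1/10$. We have $e^\theta\le\gamma M/2$ and $e^{\theta^2/8}M^{-\gamma}\le e^{-\gamma}\le1-\gamma/2$, so $M_t\le M$ by induction.

Taking $\theta=\gamma B$ and using $B\ge4$ gives $\mathbb P(y_t>B/2)\le(6/\gamma)e^{-\gamma B^2/8}$. Also $\|w\|_T\le\|b\|_T/\gamma$. Date $t+1$ is guarded only if $y_t>B/2$ or $w_t>B/2$, so Markov's inequality proves the first claim.

In terms of generating functions, $\xi=(1-(1-\gamma)z)v$ and $e=Gv$. Hence
$$\tilde\alpha-\alpha=e-\xi=(S-1)\xi,\qquad S(z)=\Phi(z)\,\frac{1-z}{1-(1-\gamma)z}.$$
The last fraction has squared $\ell^2$ norm $2/(2-\gamma)$, and its supremum on the disc is also $2/(2-\gamma)$. Since $S(0)=1$,
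$$\|S-1\|_2^2\le\frac{2e^{2a}}{2-\gamma}-1,\qquad\sup|S-1|\le4 .$$
Apply the first bound to $(n_t)$, using orthogonality. Apply the second to the other two terms of $\xi$, using Parseval's identity and causality. ∎

**Proof of Proposition 1.** For small $a$ we have $V+\gamma\le100a$ and $B\ge4$, so (1) holds. Reliability follows from Theorem 1(a). Since $\gamma B$ is bounded below, Lemma 3 bounds both $\varphi_T$ and $\|\tilde\alpha-\alpha\|_T^2$ by a constant times $a+\|b\|_T^2$. Finally,
$$|\mathbb E(e_t\mid\mathcal G_{t-1})|\le|\tilde\alpha_t-\alpha|+b_t+\mathbf 1\{t\text{ is guarded}\}.\qquad∎$$

**Lemma 4.** *Let $a\to0$ along filters with $V=O(a)$. Put $\ell=\log(1/a)$, $\gamma=a/\ell$ and $B=6\ell/\sqrt a$. Then (1) eventually holds, and $D\le(2+o(1))\kappa\sigma^2a$ for every regular loss.*

*Proof.* We have $(B+1)(V+\gamma)=O(\ell\sqrt a)\to0$. This gives (1), and by Lemma 1 it gives $\tilde\alpha_t\to\alpha$ uniformly. With $b\equiv0$, Lemma 3 yields, uniformly in $T$,
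$$\varphi_T\le6\ell a^{7/2},\qquad\|\tilde\alpha-\alpha\|_T^2\le(2+o(1))\sigma^2a .$$
Unguarded dates cost $(\kappa+o(1))(\tilde\alpha_t-\alpha)^2$. Guarded dates cost at most $\sup J$. ∎

### A.3 The response of an arbitrary controller

Fix any controller and a regular loss, and let the $U_t$ be independent and uniform. Put $\psi_t=\mathbf 1\{U_t\le\alpha\}-\alpha$, with $\psi_t=0$ for $t\le0$.

Write $\langle x_t\rangle=\lim T^{-1}\sum_{t\le T}\mathbb Ex_t$ along a subsequence of $T$. By diagonalization, choose one subsequence along which all the following limits exist:
$$\bar e=\langle e_t\rangle,\qquad\bar D=\langle J(\alpha_t)\rangle\le D,\qquad h_j=\sigma^{-2}\langle e_t\psi_{t-j}\rangle\quad(j\ge0).$$
Let $H(z)=\sum_jh_jz^j$. The averages defining $h_j$ are bounded by $\sigma^{-2}$, so their limits commute with absolutely summable combinations over $j$.

**Lemma 5.** *We have $\|H\|_2<\infty$. As $\bar D\to0$, uniformly over controllers,*
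$$h_0\to1,\qquad\kappa\sigma^2\|H-h_0\|_2^2\le(1+o(1))\bar D .$$

*Proof.* Put $x_t=\alpha_t-\alpha$. For $j\ge1$ we have $\mathbb E[e_t\psi_{t-j}]=\mathbb E[x_t\psi_{t-j}]$. Let $(c_j)_{j\ge1}$ be a finitely supported real unit vector, and put $Z_t=\sigma^{-1}\sum_jc_j\psi_{t-j}$. By independence, $\mathbb EZ_t^2\le1$ and $\mathbb EZ_t^4\le3+\sigma^{-2}$.

Fix $\kappa'\in(0,\kappa)$. Choose $\theta,J_0>0$ so that $J(u)\ge\kappa'(u-\alpha)^2$ when $|u-\alpha|\le\theta$, and $J(u)\ge J_0$ otherwise. Apply Cauchy–Schwarz on $\{|x_t|\le\theta\}$ and Hölder's inequality on its complement:
$$\sigma\sum_{j\ge1}c_jh_j=\langle x_tZ_t\rangle\le(\bar D/\kappa')^{1/2}+(3+\sigma^{-2})^{1/4}(\bar D/J_0)^{3/4}.$$
Take the supremum over $(c_j)$. The last term is $o(\bar D^{1/2})$ and $\kappa'$ is arbitrary, which proves the claims about norms.

Given the past and the seed, $e_t\psi_t$ has mean $\min\{\alpha_t,\alpha\}-\alpha\alpha_t$, which is within $|x_t|$ of $\sigma^2$. The same split gives $\sigma^2|h_0-1|\le(\bar D/\kappa')^{1/2}+\bar D/J_0$. ∎

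The next lemma attaches a hidden chain to the data without changing the law of the data.

**Lemma 6.** *Let $Q$ be finite and irreducible, with stationary row vector $\mu_0$. Let $\nu_t$ be real row vectors with zero sum, depending on $U_1,\dots,U_{t-1}$, and put*
$$\mu_t=\mu_{t-1}Q+\psi_t\nu_t .$$
*Suppose that $\mu_t\ge0$ for all $t$ and all values of the $U$'s. Then there is an environment with kernel $Q$, independent of the seed, in which the $U_t$ are independent and uniform and $\mathbb P(R_t=r\mid U_1,\dots,U_t)=\mu_t(r)$.*

*Proof.* Draw $R_1$ from $\mu_0$ and each later $R_t$ from $Q(R_{t-1},\cdot)$. Given the past and $R_t=r$, draw $U_t$ with density $\mu_t(r)/(\mu_{t-1}Q)(r)$, regarded as a function of $U_t$. This is a density because $\psi_t$ integrates to zero. If the denominator vanishes, so does $\mu_t(r)$, and we use the uniform density. Assumption 1 holds by construction.

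Suppose that $R_t$ has law $\mu_{t-1}Q$ given $U_1,\dots,U_{t-1}$, as is true for $t=1$. Then $(R_t,U_t)$ has conditional joint density $\mu_t(r)$, whose sum over $r$ is one. So $U_t$ is uniform and independent of the earlier $U$'s, and the posterior is $\mu_t$. This completes the induction. ∎

In any such environment, the pairs $(U_t,e_t)$ have the same joint law as in the definition of $H$, and
$$\mu_0(r)\,\Delta_T(\{r\})=\frac1T\sum_{t\le T}\mathbb E[e_t\,\mu_t(r)]. \tag{4}$$

**Lemma 7.** *Let $K\ge3$, $\varrho=\cos(\pi/K)$, $\varepsilon=1/L$ and $0<\delta\le1$. Suppose that $\bar e\ge-\delta$, and that $\limsup_T\Delta_T(\{r\})\le\delta$ for every regime of every $K$-state environment with kernel in $\mathcal Q_L$. Then*
$$|H(\lambda)|\le\delta':=\frac{3\delta}{\sigma^2}\sqrt{\frac{8L\log(2/\delta)}{1-\varrho}}\qquad\text{whenever }|\lambda-(1-\varepsilon)|\le\varrho\varepsilon .$$

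*Proof.* By continuity it suffices to treat $\lambda=1-\varepsilon+\varepsilon w$ with $|w|<\varrho$. Let $\omega=e^{2\pi i/K}$. The point $w$ is interior to the convex hull of the $K$th roots of unity. Hence $w=\sum_kc_k\omega^{-k}$ for a probability vector with all $c_k>0$.

On $\mathbb Z/K\mathbb Z$, let
$$Q(r,r+k)=(1-\varepsilon)\mathbf 1\{k=0\}+\varepsilon c_k .$$
This kernel is irreducible, lies in $\mathcal Q_L$ and has uniform stationary law. The row vector $(\omega^r)_r$ is a left eigenvector with eigenvalue $\lambda$. Also $1-|\lambda|^2\ge\tau:=\varepsilon(1-\varrho)$.

Choose $\eta\in\mathbb C$ with $|\eta|^2=\tau/(8\log(2/\delta))\le1/4$ and with $\eta H(\lambda)$ real and nonnegative. Define $m_0=0$ and
$$m_t=\lambda m_{t-1}+\eta\,\psi_t\,\mathbf 1\{|m_{t-1}|\le1/2\}.$$
Then $|m_t|\le1$ always. Lemma 6 therefore applies with $\mu_t(r)=(1+\operatorname{Re}(m_t\omega^r))/K$, and (4) gives
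$$\Delta_T(\{0\})=\frac1T\sum_{t\le T}\mathbb E[e_t(1+\operatorname{Re}m_t)].$$

For fixed $t$, the real and imaginary parts of $m_t$ are sums of martingale differences whose conditional ranges have lengths at most $|\eta||\lambda|^j$. The Azuma–Hoeffding inequality gives
$$\mathbb P(|m_t|>1/2)\le4\exp\big(-\tau/(4|\eta|^2)\big)=\delta^2 .$$
By orthogonality of martingale differences,
$$\mathbb E\Big|m_t-\eta\sum_{j\ge0}\lambda^j\psi_{t-j}\Big|^2\le\sigma^2|\eta|^2\delta^2/\tau\le\delta^2 .$$
Passing to the limit along the chosen subsequence gives $\bar e+\sigma^2|\eta||H(\lambda)|-\delta\le\delta$. Since $\bar e\ge-\delta$, the claim follows. ∎

**Lemma 8.** *Let $F$ be a power series with $\|F\|_2<\infty$ and $F(0)=1$. Let $0<x_1<x_2<1$ and $M\ge2$. If $|F|\le e^{-M}$ on the closed disc with diameter $[x_1,x_2]$, then*
$$\|F-1\|_2^2\ge(x_2-x_1)(M-2).$$

*Proof.* Let $w$ be the Poisson integral of the boundary values of $|F-1|^2$. Then $w\ge|F-1|^2$ in the unit disc, and $w(0)=\|F-1\|_2^2$. The function
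$$s=\operatorname{Re}(F-1)+w/2-\log|F|$$
is superharmonic. It is nonnegative because
$$\log|F|\le(|F|^2-1)/2=\operatorname{Re}(F-1)+|F-1|^2/2 .$$
On the small disc $s\ge M-2$, and $s(0)=\|F-1\|_2^2/2$.

The map $\zeta=(1+z)/(1-z)$ sends the unit disc to the right half-plane and $0$ to $1$. It sends the small disc to a disc with real diameter $[\zeta_1,\zeta_2]$, where $\zeta_1>1$. Put $\zeta_0=\sqrt{\zeta_1\zeta_2}$. The function $\log|(\zeta+\zeta_0)/(\zeta-\zeta_0)|$ is harmonic in the half-plane outside that disc and constant on its boundary. It vanishes on the imaginary axis and at infinity.

The minimum principle and the inequalities $x\le\operatorname{artanh}x\le x/(1-x^2)$ give
$$s(0)\ge(M-2)\frac{\operatorname{artanh}(1/\zeta_0)}{\operatorname{artanh}(\zeta_1/\zeta_0)}\ge(M-2)\Big(\frac1{\zeta_1}-\frac1{\zeta_2}\Big)\ge(M-2)\frac{x_2-x_1}2 .$$
The last step holds because $(1-x)/(1+x)$ has derivative at most $-1/2$ on $(0,1)$. ∎

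### A.4 The optimal prices

**Proof of Theorem 2.** For the upper bound, use $\Phi_a$ with the tuning of Lemma 4 and
$$aL=\Lambda/2+\log(\Lambda\log L)=(1+o(1))\Lambda/2 .$$
Then $a\to0$, and Lemma 4 gives $D\le(1+o(1))\kappa\sigma^2\Lambda/L$. Since $aL\ge1$ eventually, Theorem 1(a) bounds the limiting gap by a constant times
$$\sqrt a\,\log(1/a)\,e^{-aL}\le\sqrt{\frac\Lambda L}\,\log L\,\frac{e^{-\Lambda/2}}{\Lambda\log L}=\frac\delta{\sqrt\Lambda}.$$
So RBCC is $\delta$-reliable for large $L$.

For the lower bound, fix $K\ge3$ and take a controller that is $\delta$-reliable for the $K$-state chains in $\mathcal Q_L$. We may assume that $\bar D\le\kappa\sigma^2\Lambda/L$, since otherwise there is nothing to prove. Then $\bar D\to0$, and $h_0\to1$ by Lemma 5.

Taking regimes independent of the data gives $|\bar e|\le\delta$, so Lemma 7 applies. We have $\delta\sqrt L=e^{-\Lambda/2}$ and $\log(1/\delta)=(\Lambda+\log L)/2$. Hence
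$$M:=\log(h_0/\delta')=\Lambda/2-O\big(\log(\Lambda+\log L)\big)=(1+o(1))\Lambda/2 .$$
Apply Lemma 8 to $F=H/h_0$, on a disc of diameter $2\varrho/L$. It gives
$$\|H-h_0\|_2^2\ge(1-o(1))\,\varrho\Lambda/L .$$
By Lemma 5,
$$D\ge\bar D\ge(1-o(1))\cos(\pi/K)\,\kappa\sigma^2\Lambda/L .$$
For the full class $\mathcal Q_L$ this holds for every $K$, which proves the theorem. Note that the bound on $\bar D$ used reliability only through the hypotheses of Lemma 7. ∎

**Proof of Theorem 3.** Let $\varepsilon\le1/(4K)$ be the largest exit probability. Then $Q$ is aperiodic, and all its eigenvalues satisfy $|1-\lambda|\le2\varepsilon$. So $Q$ is invertible and $a(Q)\to0$.

Since $\operatorname{tr}(I-Q)\ge\varepsilon$, some eigenvalue has $\operatorname{Re}(1-\lambda)\ge\varepsilon/K$. For that eigenvalue,
$$|\lambda|^2\le1-2\varepsilon/K+4\varepsilon^2\le1-\varepsilon/K .$$
Thus $a(Q)\ge\varepsilon/(2K)$, and $V=O(a(Q))$ by Theorem 1(b). That result and Lemma 4 give the upper bound.

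For the lower bound, take a $0$-reliable controller. We may assume that $\bar D\le2\kappa\sigma^2a(Q)$, so that $h_0\to1$. Let $Q_0$ be the action of $Q$ on row vectors with zero sum. Its spectral radius is less than one, and its minimal polynomial is $\prod_i(z-\lambda_i)$.

For every sufficiently small zero-sum vector $\nu$, Lemma 6 applies with $\nu_t\equiv\nu$, since $\mu_t=\mu_0+\sum_j\psi_{t-j}\nu Q^j$ stays nonnegative. By (4) and reliability,
$$\bar e\,\mu_0+\sigma^2\sum_jh_j\,\nu Q^j=0 .$$
Summing the coordinates gives $\bar e=0$. Since $\nu$ is arbitrary up to scale, $H(Q_0)=0$.

By the Jordan form, $H$ vanishes at the $\lambda_i$, with multiplicity. Thus $H$ is divisible by the finite Blaschke product $e^{-a(Q)}\Phi_Q$. Division by this product preserves $\|\cdot\|_2$, so evaluating the quotient at zero gives $|h_0|e^{a(Q)}\le\|H\|_2$. Therefore
$$\|H-h_0\|_2^2\ge h_0^2\big(e^{2a(Q)}-1\big)\ge2h_0^2\,a(Q),$$
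and Lemma 5 completes the lower bound.

For distinct eigenvalues the minimal and characteristic polynomials coincide. Then $a(Q)=-\log|\det Q|=\operatorname{tr}(I-Q)+O(\varepsilon^2)$, and $\operatorname{tr}(I-Q)=\sum_r1/L_r$. ∎

**Proof of Theorem 4.** By convexity, $J(u)=W(u)-W(\alpha)-W'(\alpha)(u-\alpha)$ is regular, with $\kappa=W''(\alpha)/2$. For independent uniform $U_t$,
$$\mathbb EW(\alpha_t)-W(\alpha)=W'(\alpha)\,\mathbb Ee_t+\mathbb EJ(\alpha_t). \tag{5}$$

For the upper bound, run the controller of Theorem 2 with target $\alpha-1/L$ and $\delta=1/L$, so that $\Lambda=\log L$. This controller is safe. Theorem 1, applied to a one-state chain, shows that its average miscoverage tends to $\alpha-1/L$, because $G(1)=0$. So the first term of (5) averages to $O(1/L)$.

The estimates in Lemma 4 are uniform over targets near $\alpha$. Measuring the proposals from $\alpha$ instead of from the new target adds at most $1/L$ to their $\|\cdot\|_T$ distance. Hence the second term of (5) averages to at most $(1+o(1))\kappa\sigma^2(\log L)/L$.

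For the lower bound, take a safe controller with excess width $X$. We may assume that $X\le\kappa\sigma^2(\log L)/L$. Safety gives $\bar e\le0$, so (5) yields
$$|W'(\alpha)|\,|\bar e|+\bar D\le X .$$
The hypotheses of Lemma 7 therefore hold for every $K$, with $\delta=\kappa\sigma^2(\log L)/(L|W'(\alpha)|)$. For this $\delta$ we have $\Lambda=(1+o(1))\log L$. The proof of Theorem 2 then gives $X\ge\bar D\ge(1-o(1))\kappa\sigma^2(\log L)/L$. ∎

**Proof of Remarks 1 and 2.** The constant level $\alpha-\delta_0$ has $\bar e=-\delta_0$, so safety requires $\delta_0\ge0$. In that case $H\equiv1-\delta_0/\alpha$. Lemma 7 with $K=3$ gives
$$1-\delta_0/\alpha\le12\sigma^{-2}\delta\sqrt{L\log(2/\delta)}\qquad\text{for all }\delta\in(\delta_0,1],$$
which implies Remark 1.

For a $0$-reliable controller, letting $\delta\to0$ in Lemma 7 shows that $H$ vanishes on a disc. So $H\equiv0$ and $h_0=0$. Lemma 5 then bounds $\bar D$ away from zero. ∎
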